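\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.05in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\E{{\sf E}}
\def\Prob{{\sf P}}
\def\state{{\sf X}}
\def\T{{\mathsf T}}
\def\A{{\cal A}}
\def\Sens{{\cal S}}
\def\ii{{\rm i}}
\def\fee{{\rm f}}
\def\barV{\overline V}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{Dimension-Free Differential TD Learning\\ on Discrete State Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differential TD learning estimates the gradient of a value function by
multiplying Jacobians along a trajectory. Its theory needs smooth dynamics.
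Devraj and Meyn found that it also performs well on a lattice, with
differences in place of derivatives, and asked why.

This paper develops the theory for discrete state spaces. The
finite-difference recursion turns out to be exact in their queueing model. In
other models it must be corrected by likelihood ratios, and these can make the
error grow with the dimension.

The main result is an algorithm that removes this dependence by raising the
likelihood ratios to a random imaginary power. Under a contraction condition
in $p$th mean, $p>2$, its total mean-square error after $T$ steps is
$O(T^{-(1-2/p)})$. The bound is uniform in the dimension, the number of basis
functions and the discount factor, and it covers average cost. The rate is
minimax optimal among algorithms that evaluate the cost and its differences at
$T$ states. Algorithms that only sample transitions have no dimension-free
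rate.

For networks of Bernoulli and Poisson units, contraction can be dropped. A
bounded Jacobian, non-degenerate noise and a bounded relaxation time give a
polynomial rate that does not depend on the size of the network.
\end{abstract}

\section{Introduction}

Let $\{X(t):t\ge0\}$ be a Markov chain on a countable set $\state$, with
transition matrix $P$, invariant distribution $\pi$ and cost function $c$. The
leading example is a \emph{network} of $d$ units. Given $X(t)=x$, the
coordinates of $X(t+1)$ are independent, with
\begin{equation}
X_j(t+1)\sim\text{Bernoulli}(a_j(x))\quad\text{or}\quad
X_j(t+1)\sim\text{Poisson}(a_j(x)),
\label{e:net}
\end{equation}
according to the type of unit $j$. Stochastic binary neural networks and
discrete-time Hawkes processes have this form. Their sample paths have no
derivative with respect to the initial state, and $d$ is often very large.

\subsection{Value functions and their differences}

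For $0<\alpha\le1$ put
\[
h_\alpha=\sum_{t\ge0}\alpha^tP^t\bigl(c-\pi(c)\bigr).
\]
If $\alpha<1$ this is the discounted cost, up to an additive constant. If
$\alpha=1$ it solves Poisson's equation. Decisions depend only on differences
of $h_\alpha$, so we write $\nabla f=(\partial_1f,\dots,\partial_df)^\T$ with
\[
\partial_if(x)=f(x^{i,+})-f(x^{i,-}),
\]
where $x\mapsto x^{i,\pm}$ are given maps of $\state$ into itself. For a
binary coordinate they set $x_i$ to $1$ and to $0$. For an integer coordinate,
$x^{i,+}=x+e_i$ and $x^{i,-}=x$.

Given a basis $\psi\colon\state\to\mathbb R^\ell$, let $\nabla\psi$ be the
$d\times\ell$ matrix $[\partial_i\psi_j]$. As in \cite{DM}, the target is
\begin{equation}
\theta^*=\argmin_\theta\pi\bigl(|\nabla\psi\,\theta-\nabla h_\alpha|^2\bigr)
=M^{-1}b,\qquad
M=\pi(\nabla\psi^\T\nabla\psi),\quad b=\pi(\nabla\psi^\T\nabla h_\alpha).
\label{e:goal}
\end{equation}
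For $\psi(x)=x$, the vector $\theta^*$ lists the mean long-run effect of each
unit on the cost. We ask whether this entire vector can be learned from a
trajectory whose length does not depend on $d$.

\subsection{Earlier approaches}

For smooth dynamics, the $\nabla$-LSTD algorithm of Devraj and Meyn
\cite{DM}, developed further in \cite{DKM}, estimates $b$ through the chain
rule. In \cite{DM} it was also run on a lattice queue, using a
finite-difference ``pseudo-gradient''. Explaining the success of that
experiment is the main open problem left there. The methods available for
discrete models fall into three groups.

\textit{Regeneration and coupling:} Poisson's equation can be solved by
waiting for the chain to return to a state \cite{CTCN}, or for two copies to
meet \cite{DJLV,WR}. In a dense network both waits can be exponential in $d$,
even when the relaxation time is bounded (Section~\ref{s:dense}).

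\textit{Surrogate Jacobians:} Straight-through estimators \cite{BLC,VS} and
products of finite-difference Jacobians \cite{SYF} need one backward pass, but
they are biased in general.

\textit{Unbiased gradient estimators:} The score-function method \cite{Wil}
credits every unit with the same global cost, and scales poorly with $d$.
Re-simulating each unit's flip \cite{TS} multiplies the work by $d$. The chain
rule of \cite{GO} requires continuous internal variables. Closest to this
paper is the work of Chung \cite{Chung}. For feed-forward Bernoulli-logistic
networks he obtains an unbiased backward pass by writing a difference as an
integral of derivatives, and evaluating these by importance sampling.
Prop.~\ref{t:net} uses the same device. The good scaling reported in
\cite{Chung} is experimental.

\subsection{Differential TD learning with random phases}

The exact discrete chain rule has a Jacobian of the form $J\Omega$. Here $J$
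is the finite-difference Jacobian, and $\Omega$ is a diagonal matrix of
likelihood ratios. Each ratio is well behaved, but the norm of $\Omega$ is the
largest of $d$ of them.

The remedy is to use $\Omega^{\ii U}$, where $U$ is a standard Cauchy random
variable. This matrix has norm at most one in every dimension. Little
information is lost, because for $w,K>0$,
\[
\E\bigl[K(w/K)^{\ii U}\bigr]=\min(w,K^2/w).
\]
A product of Jacobians is a sum over exponentially many paths through the
network, each carrying a product $w$ of weights. One shared phase $U$
truncates all of these at once: on average, it leaves $w\le K$ unchanged and
suppresses larger values. The algorithm is thus a form of truncated importance
sampling \cite{Ion}. Its analysis borrows the analytic families of Stein
\cite{Stein} and Carleman's method of analytic continuation \cite{Aiz}.

The results are as follows.
\begin{enumerate}
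\item Under a drift condition of order $p>2$, the random-phase algorithm has
mean-square error $O(T^{-(1-2/p)})$, uniformly in $d$, $\ell$ and
$\alpha\le1$. The algorithm with exact weights has error $O(d^{2/p}/T)$
(Theorem~\ref{t:main}).
\item Both exponents are optimal (Theorem~\ref{t:lower}). An algorithm that
only samples transitions needs at least $d/2$ of them (Prop.~\ref{t:free}).
\item For networks with non-degenerate noise, a dimension-free polynomial rate
holds without contraction (Theorem~\ref{t:general}).
\item The pseudo-gradient of \cite{DM} is exact in the speed-scaling model
(Prop.~\ref{t:speed}). In contracting models its bias is bounded by the
standard deviation of a single weight, times a dimension-free constant.
\end{enumerate}
To our knowledge, these are the first dimension-free convergence rates for
gradient estimation through general networks of discrete stochastic units.

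There are limitations. As in \cite{DM}, the algorithms need a model: they use
$J$, $\Omega$ and $\nabla c$, together with the constants in the assumptions.
The chain is taken to be stationary. No numerical experiments are reported.

Section~\ref{s:rep} gives the assumptions and the gradient representation.
The algorithms are stated and analyzed in Section~\ref{s:td}. Lower bounds are
proved in Section~\ref{s:lower}, and two examples are worked out in
Section~\ref{s:ex}.

\section{Representations and approximations}
\label{s:rep}

\subsection{Markovian model and problem formulation}

We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix
norm. For a random vector, $\|Y\|_2=(\E|Y|^2)^{1/2}$. Transposes are taken
without complex conjugation. The operator norm of $P^t$ on the zero-mean
functions in $L_2(\pi)$ is denoted $\|P^t\|_0$.

\head{Assumption A1:} The chain is irreducible, with invariant distribution
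$\pi$, and its relaxation time $\tau=1+\sum_{t\ge1}\|P^t\|_0$ is finite.

\medskip
The next assumption takes the place of differentiability. Let $\{\xi(t)\}$ be
i.i.d., uniform on $[0,1]$, and independent of the chain.

\head{Assumption A2:} There are $d\times d$ matrices $J(x)$, and weights
$\omega_i(t)=\omega_i(X(t-1),X(t),\xi(t))\ge0$ with $\E_x[\omega_i(1)]=1$,
such that for every bounded $f$,
\[
\nabla Pf\,(x)=\E_x\bigl[\A(1)^\T\nabla f(X(1))\bigr],\qquad
\A(t)=J(X(t-1))\,\Omega(t),\quad\Omega(t)=\diag(\omega_i(t)).
\]

\head{Assumption A3:} There are constants $p>2$ and $\rho>0$, and functions
$r(x)\ge\|J(x)\|$ and $V(x)\ge1$, such that $\barV=\pi(V^2)^{1/2}<\infty$ and,
for all $x$ and $i$,
\[
\E_x\bigl[w_i(1)^p\,V(X(1))\bigr]\le V(x),\qquad
\text{where } w_i(t)=r(X(t-1))\,\omega_i(t)/\rho .
\]
We speak of \emph{contraction} when $\rho<1$. Note that A3 involves only one
weight at a time.

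\head{Assumption A4:} The cost $c$ is in $L_2(\pi)$, and $M\succeq\mu I$ for
some $\mu>0$. With $p_*=4p/(p-2)$,
\[
\pi(|\nabla c|^{p_*})\le1,\qquad\pi(\|\nabla\psi\|^{p_*})\le1.
\]
The last two bounds fix the scale. The error, summed over all $\ell$
parameters, is measured relative to $|\nabla c|^2$. For example,
$c(x)=d^{-1/2}\sum_ix_i$ and $\psi(x)=x$ satisfy these bounds, with $\mu=1$.
Since $p_*>4$, A4 implies $M\preceq I$.

\medskip
Assumptions A2 and A3 can be checked directly for the network \eqref{e:net}.
Let $Q_m$ be the product distribution with mean vector $m$, so that
$P(x,\cdot)=Q_{a(x)}$. Let $\sigma_j^2(x)$ be the variance of unit $j$ under
$Q_{a(x)}$, assumed positive. Write $x^{(i)}$ for whichever of $x^{i,\pm}$
differs from $x$, and define
\begin{equation}
J_{ji}(x)=\partial_ia_j(x),\qquad
\omega_i(x,y,\xi)=\frac{Q_{a(x)+\xi[a(x^{(i)})-a(x)]}(y)}{Q_{a(x)}(y)}.
\label{e:weights}
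\end{equation}
The ratio has one factor for each non-zero entry in column $i$ of $J(x)$.
Computing all the weights therefore costs about as much as one product with
$J(x)$.

\begin{proposition}
\label{t:net}
With the definitions \eqref{e:weights}, every network satisfies A2. Suppose
also that for all $x,i,j$,
\[
\|J(x)\|\le r,\qquad\sum_j\frac{J_{ji}(x)^2}{\sigma_j^2(x)}\le\kappa,\qquad
\frac{|J_{ji}(x)|}{\sigma_j^2(x)}\le\eta .
\]
Then $\Var_x(\omega_i(1))\le e^\kappa-1$, and A3 holds for every $p>2$, with
$V\equiv1$, $r(x)\equiv r$, and
\begin{equation}
\rho=\rho(p)=r\exp\bigl\{\tfrac12(p-1)(1+\eta)^{p-2}\kappa\bigr\}.
\label{e:rho}
\end{equation}
In particular, if $r^2e^\kappa<1$ then there is contraction for some $p>2$.
\end{proposition}

\begin{proof}
Differentiating the Bernoulli or Poisson probabilities gives, for bounded $f$,
\[
\frac{\partial}{\partial m_j}Q_m(f)=Q_m(\partial_jf).
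\]
Integrate this along the segment from $a(x^{i,-})$ to $a(x^{i,+})$, whose
direction is column $i$ of $J(x)$. The result is
$\partial_iPf(x)=\sum_jJ_{ji}(x)\,\E_x[\omega_i(1)\,\partial_jf(X(1))]$, which
is A2.

Let $p\ge2$ and $k_p=\frac12p(p-1)(1+\eta)^{p-2}$. By Taylor's theorem,
$(1+u)^p\le1+pu+k_pu^2$ for $-1\le u\le\eta$. Given $\xi$, the weight
$\omega_i$ is a product of independent factors $L$, one for each unit $j$,
corresponding to a shift $\delta$ in its mean with $|\delta|\le|J_{ji}|$.

For a Bernoulli unit, $L=1+\delta(y_j-a_j)/\sigma_j^2$. Thus $L-1$ has mean
zero, variance $\delta^2/\sigma_j^2$, and is at most $\eta$. For a Poisson
unit, $\sigma_j^2=a_j$ and
$\log\E L^p=a_j[(1+\delta/a_j)^p-1-p\delta/a_j]$. In both cases
$\log\E L^p\le k_p\delta^2/\sigma_j^2$. Hence
$\E_x[\omega_i(1)^p]\le e^{k_p\kappa}$. This gives \eqref{e:rho}, and the
case $p=2$ gives the variance bound.
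\end{proof}

\subsection{Representation for the gradient of a value function}

The sensitivity process is embedded in a family indexed by the strip
$0\le\re z\le p/2$:
\begin{equation}
\A_z(t)=\rho\,\frac{J(X(t-1))}{r(X(t-1))}\,\diag\bigl(w_i(t)^z\bigr),\qquad
\Sens_z(k)=\A_z(k)\cdots\A_z(1),\quad\Sens_z(0)=I.
\label{e:Az}
\end{equation}
By convention $0/0=0$, and $0^z=0$ for all $z$. At $z=1$ we recover
$\A_1(t)=\A(t)$.

\begin{lemma}
\label{t:sens}
Under A2 and A3, for all $k\ge0$ and $x\in\state$:
\begin{enumerate}
\item[(a)] $\|\Sens_z(k)\|\le\rho^k$ if $\re z=0$.
\item[(b)] $\E_x|\Sens_z(k)v|^2\le\rho^{2k}V(x)|v|^2$ for $v\in\mathbb C^d$
and $0\le\re z\le p/2$.
\item[(c)] $\E_x\|\Sens_1(k)\|^p\le d\,\rho^{pk}V(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because $\|J/r\|\le1$ and $|w_i^z|\le1$. It also gives (b) when
$\re z=0$.

Now let $\re z=\vartheta p/2$ with $0<\vartheta\le1$, and put
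$v(k)=\Sens_z(k)v$. Then
\[
|v(k)|^2\,V(X(k))^\vartheta\le
\rho^2\sum_i\bigl[w_i(k)^pV(X(k))\bigr]^\vartheta\,|v_i(k-1)|^2 .
\]
Condition on the past up to time $k-1$. By A3 and Jensen's inequality, the
right side has conditional mean at most
$\rho^2|v(k-1)|^2V(X(k-1))^\vartheta$. Iterating proves (b).

For (c) we follow a Schatten norm through the product, as in \cite{HNTW}. Put
$\Phi(S)=\tr\,(SS^\T)^{p/2}$, so that $\|S\|^p\le\Phi(S)$ and
$\Phi(BS)\le\|B\|^p\Phi(S)$. The Lieb--Thirring inequality \cite{Araki} states
that $\tr\,(DHD)^q\le\tr(D^qH^qD^q)$ for positive semidefinite $D,H$ and
$q\ge1$. Take $D=\diag(w_i(k))$, $H=\Sens_1(k-1)\Sens_1(k-1)^\T$ and $q=p/2$:
\[
\Phi(\Sens_1(k))\le\rho^p\sum_iw_i(k)^p\,[H^{p/2}]_{ii}.
\]
By A3, $\rho^{-pk}\Phi(\Sens_1(k))V(X(k))$ is then a supermartingale. Its
initial value is $d\,V(x)$.
\end{proof}

Define the $\mathbb C^\ell$-valued functions
\[
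F_k(z)=\E_\pi\bigl[\nabla\psi(X(0))^\T\,\Sens_z(k)^\T\,\nabla c(X(k))\bigr].
\]

\begin{proposition}
\label{t:rep}
Suppose that A1--A4 hold. Then
\begin{equation}
\nabla P^kc\,(x)=\E_x\bigl[\Sens_1(k)^\T\nabla c(X(k))\bigr],\qquad
|\nabla P^kc|^2\le\rho^{2k}\,V\,P^k|\nabla c|^2 .
\label{e:rep}
\end{equation}
The function $F_k$ is continuous on the strip, analytic in its interior, and
satisfies $|F_k(z)|\le\barV^{1/2}\rho^k$. If $\rho<1$, then
$b=\sum_{k\ge0}\alpha^kF_k(1)$.
\end{proposition}

\begin{proof}
For bounded $c$, the identity in \eqref{e:rep} follows by iterating A2. For
general $c$, truncate it at $\pm n$. Truncation does not increase
$|\partial_ic|$. Since $P^k(x,\cdot)\le\pi(\cdot)/\pi(x)$, dominated
convergence applies to both sides as $n\to\infty$. The inequality in
\eqref{e:rep} follows on pairing with a unit vector and using
Lemma~\ref{t:sens}(b).

In the same way, for a unit vector $u\in\mathbb C^\ell$,
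\[
|u^\T F_k(z)|^2\le\pi(|\nabla c|^2)\;
\E_\pi\bigl|\Sens_z(k)\nabla\psi(X(0))u\bigr|^2
\le\rho^{2k}\,\pi(V\|\nabla\psi\|^2)\le\rho^{2k}\,\barV .
\]
Each entry of the integrand in $F_k$ is a finite sum of entire functions of
$z$, indexed by paths of coordinates. On the strip, each term is bounded by an
expression of the form
\[
\rho^k\,\|\nabla\psi(X(0))\|\,|\nabla c(X(k))|\,
\Bigl(1+\prod_{t=1}^kw_{i_t}(t)^{p/2}\Bigr).
\]
This is integrable, because $\E_x\prod_tw_{i_t}(t)^p\le V(x)$ by A3.
Continuity and analyticity follow.

Finally, the series for $h_\alpha$ converges in $L_2(\pi)$, and hence
pointwise. So $\nabla h_\alpha=\sum_k\alpha^k\nabla P^kc$. By \eqref{e:rep}
and A4, $\pi(|\nabla P^kc|^2)\le\rho^{2k}\barV$. If $\rho<1$ this series also
converges in $L_2(\pi)$, which gives the formula for $b$.
\end{proof}

\section{Differential TD learning}
\label{s:td}

\subsection{LSTD algorithms}

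Let $X(0)\sim\pi$. Each of the three algorithms below produces vectors
$Z(t)\in\mathbb R^\ell$, and then computes
\[
b(T)=\frac1T\sum_{t=1}^TZ(t),\qquad
M(T)=\frac1T\sum_{t=1}^T\nabla\psi(X(t))^\T\nabla\psi(X(t)),\qquad
\theta(T)=\phi(M(T))\,b(T).
\]
Here $\phi$ is a fixed smooth function of compact support, with $\phi(u)=1/u$
on $[\mu/2,2]$. Thus $\theta(T)=M(T)^{-1}b(T)$ once $M(T)$ is close to $M$,
and $\theta(T)$ is still defined when $M(T)$ is singular.

\head{Exact $\nabla$-LSTD algorithm.} With $\varphi(0)=\nabla\psi(X(0))$,
\begin{equation}
\varphi(t)=\alpha\,\A(t)\,\varphi(t-1)+\nabla\psi(X(t)),\qquad
Z(t)=\varphi(t)^\T\nabla c(X(t)).
\label{e:exact}
\end{equation}

\head{Pseudo-gradient algorithm.} This is \eqref{e:exact} with $J(X(t-1))$ in
place of $\A(t)$. It is the heuristic used in \cite{DM}.

\head{Random-phase $\nabla$-LSTD algorithm.} Fix $K=T^{1/p}$ and a probability
distribution $(\lambda_k)$ on the lags $k\ge0$. At each time $t$, draw
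independently a lag $G\sim\lambda$ and a standard Cauchy variable $U$. If
$G>t$, put $Z(t)=0$. Otherwise,
\begin{equation}
\begin{aligned}
g(t)&=\nabla c(X(t)),\\
g(j-1)&=\alpha\,\A_{\ii U}(j)^\T g(j),\qquad j=t,\dots,t-G+1,\\
Z(t)&=\lambda_G^{-1}\,
\re\bigl\{K^{1-\ii U}\,\nabla\psi(X(t-G))^\T g(t-G)\bigr\}.
\end{aligned}
\label{e:phase}
\end{equation}
The random lag is the usual device for estimating a series \cite{RG}. When
$\rho<1$ we take $\lambda_k=(1-\rho)\rho^k$. Each time step then uses one
evaluation of $\nabla c$ and, on average, at most $\rho/(1-\rho)$ products of
$J^\T$ with a vector.

\begin{theorem}
\label{t:main}
Suppose that A1--A4 hold with $\rho<1$, and put
\[
D=\frac{\barV}{(1-\rho)^2}\Bigl(\tau+\frac1{1-\rho}\Bigr).
\]
There is a constant $C$, depending only on $p$ and $\phi$, such that the
following hold for all $T\ge1$ and $0<\alpha\le1$.
\begin{enumerate}
\item[(i)] For the random-phase algorithm,
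\[
\E|\theta(T)-\theta^*|^2\le C\,D\;T^{-(1-2/p)}.
\]
\item[(ii)] For the exact algorithm,
$\E|\theta(T)-\theta^*|^2\le C\,D\,d^{2/p}/T$.
\item[(iii)] Suppose that $V\equiv1$, and let
$\chi^2=\sup_{x,i}\Var_x(\omega_i(1))$. For the pseudo-gradient algorithm,
\[
\E|\theta(T)-\theta^*|^2\le C\Bigl(\frac DT+\frac{\chi^2}{(1-\rho)^4}\Bigr).
\]
\end{enumerate}
\end{theorem}

The better of (i) and (ii) has error of order $\min(d,T)^{2/p}/T$. Part (iii)
shows when the weights may be ignored. For a Poisson network whose means are
all at least $n$, Prop.~\ref{t:net} gives $\chi^2\le e^{r^2/n}-1$. The squared
bias is then $O(1/n)$, whatever the number of units.

\subsection{Derivation and analysis}

The proof uses three lemmas. The first recovers the value of $F_k$ at $z=1$
from its values on the imaginary axis, where the sensitivities are bounded.

\begin{lemma}
\label{t:cont}
Let $F$ be a vector-valued function, continuous on $0\le\re z\le p/2$ and
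analytic in the interior, with $|F|\le B$. If $U$ is standard Cauchy and
$K\ge1$, then
\[
\bigl|F(1)-\E[K^{1-\ii U}F(\ii U)]\bigr|\le\frac{B\,K^{1-p/2}}{\sqrt{p^2/4-1}}.
\]
\end{lemma}

\begin{proof}
The function $R(z)=2K^{1-z}F(z)/(z^2-1)$ is $O(|z|^{-2})$ in the strip. Its
only possible pole there is at $z=1$, with residue $F(1)$. Hence
\[
F(1)=\frac1{2\pi}\int R(p/2+\ii u)\,du-\frac1{2\pi}\int R(\ii u)\,du .
\]
The last term, with its sign, equals
$\int K^{1-\ii u}F(\ii u)\,du/[\pi(1+u^2)]$, which is the expectation in the
lemma. On the line $z=p/2+\ii u$, the Cauchy--Schwarz inequality gives
$|z-1|\,|z+1|\ge p^2/4-1+u^2$. Integrating the reciprocal bounds the first
term as claimed.
\end{proof}

Extend $(X,\xi)$ to a stationary process on the two-sided time axis.

\begin{lemma}
\label{t:avg}
Let $Y(t)$ be a fixed vector-valued function of $X(t-k),\dots,X(t)$ and
$\xi(t-k+1),\dots,\xi(t)$. Under A1,
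\[
\Bigl\|\frac1T\sum_{t=\max(k,1)}^TY(t)-\E Y(0)\Bigr\|_2
\le3\sqrt{\frac{k+\tau}T}\;\|Y(0)\|_2 .
\]
\end{lemma}

\begin{proof}
We may assume $\|Y(0)\|_2=1$. Let $\tilde Y=Y-\E Y$ and
$y(x)=\E_x[\tilde Y(k)]$. For $j\ge k$, the conditional mean of $\tilde Y(j)$
given the past up to time $0$ is $P^{j-k}y\,(X(0))$. So
$|\E\langle\tilde Y(0),\tilde Y(j)\rangle|\le\|P^{j-k}\|_0$. For $0\le j<k$
the same quantity is at most $1$. The average over $1\le t\le T$ therefore has
mean-square error at most $2(k+\tau)/T$. Omitting the terms with $t<k$ changes
it by at most $\min(k,T)/T\le\sqrt{k/T}$ in norm.
\end{proof}

The next lemma handles the matrix gain. It does not require $M(T)$ to be close
to $M$ in operator norm, which would bring in a dependence on $\ell$.

\begin{lemma}
\label{t:gain}
Under A1 and A4, there is $C_\phi$ depending only on $\phi$ such that
\[
\|\theta(T)-\theta^*\|_2\le C_\phi\bigl(\|b(T)-b\|_2+|b|\sqrt{\tau/T}\bigr).
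\]
\end{lemma}

\begin{proof}
The spectrum of $M$ lies in $[\mu,1]$, so
\[
\theta(T)-\theta^*=\phi(M(T))\,[b(T)-b]+[\phi(M(T))-\phi(M)]\,b .
\]
The first term is at most $|b(T)-b|\sup|\phi|$. For the second, write
$\phi(u)=\int\hat\phi(s)e^{\ii su}ds$ and use Duhamel's formula,
\[
\bigl[e^{\ii sM(T)}-e^{\ii sM}\bigr]b
=\ii\int_0^se^{\ii(s-s')M(T)}\,[M(T)-M]\,e^{\ii s'M}b\;ds' .
\]
The first factor of the integrand is unitary, and $v=e^{\ii s'M}b$ is a
deterministic vector of length $|b|$. By A4 and Lemma~\ref{t:avg} with $k=0$,
$\|[M(T)-M]v\|_2\le3|b|\sqrt{\tau/T}$. Since
$\int|s\hat\phi(s)|\,ds<\infty$, the lemma follows.
\end{proof}

The central estimate is stated for arbitrary $\rho$, for use in
Section~\ref{s:ext}.

\begin{proposition}
\label{t:core}
Suppose that A1--A4 hold, and that either $\rho<1$ or $\lambda$ has finite
support. With all sums over the support of $\lambda$, the random-phase
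algorithm satisfies
\[
\Bigl\|b(T)-\sum_k\alpha^kF_k(1)\Bigr\|_2\le T^{\frac1p-\frac12}
\Biggl[\Bigl(\sum_k\frac{\rho^{2k}}{\lambda_k}\Bigr)^{1/2}
+\sum_k\rho^k\Bigl(3\sqrt{k+\tau}+\frac{\barV^{1/2}}{\sqrt{p^2/4-1}}\Bigr)
\Biggr].
\]
\end{proposition}

\begin{proof}
Let $Y_k(t,u)$ be the real part appearing in \eqref{e:phase} when $G=k$ and
$U=u$. Let $Y_k(t)$ be its average over the Cauchy law of $u$. By
Lemma~\ref{t:sens}(a),
\[
|Y_k(t,u)|\le K\rho^k\,\|\nabla\psi(X(t-k))\|\,|\nabla c(X(t))| .
\]
By A4, the right side has $L_2$ norm at most $K\rho^k$. The error has three
parts.

\emph{Randomization.} Given $(X,\xi)$, the $Z(t)$ are independent, with
conditional means $\sum_{k\le t}Y_k(t)$. Moreover,
$\E|Z(t)|^2\le K^2\sum_k\rho^{2k}/\lambda_k$. Replacing each $Z(t)$ by its
conditional mean changes $b(T)$ by at most
$KT^{-1/2}(\sum_k\rho^{2k}/\lambda_k)^{1/2}$ in $L_2$.

\emph{Time averaging.} By Lemma~\ref{t:avg}, the contribution of lag $k$ then
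differs from $\E Y_k(0)$ by at most $3KT^{-1/2}\rho^k\sqrt{k+\tau}$.

\emph{Bias.} We have $\E Y_k(0)=\alpha^k\re\E[K^{1-\ii U}F_k(\ii U)]$, and
$F_k(1)$ is real. By Prop.~\ref{t:rep} and Lemma~\ref{t:cont},
\[
|\E Y_k(0)-\alpha^kF_k(1)|\le K^{1-p/2}\rho^k\,\barV^{1/2}\big/\sqrt{p^2/4-1}.
\]

Add the three parts, and note that $KT^{-1/2}=K^{1-p/2}=T^{1/p-1/2}$.
\end{proof}

\paragraph*{Proof of Theorem~\ref{t:main}}
By Prop.~\ref{t:rep}, $|b|\le\barV^{1/2}/(1-\rho)$, so $|b|^2\tau\le D$. By
Lemma~\ref{t:gain}, it is enough to prove each bound for $\E|b(T)-b|^2$.
Jensen's inequality for the geometric distribution gives
\begin{equation}
\sum_{k\ge0}\rho^k\sqrt{k+\tau}\le
\frac1{1-\rho}\Bigl(\tau+\frac1{1-\rho}\Bigr)^{1/2}.
\label{e:geo}
\end{equation}

(i) Apply Prop.~\ref{t:core}, using \eqref{e:geo} and
$\sum_k\rho^{2k}/\lambda_k=(1-\rho)^{-2}$.

(ii) Unrolling \eqref{e:exact} gives $Z(t)=\sum_{k\le t}Y_k(t)$, where now
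\[
Y_k(t)=\alpha^k\,\nabla\psi(X(t-k))^\T
\bigl[\A(t)\cdots\A(t-k+1)\bigr]^\T\nabla c(X(t)).
\]
Its mean is $\alpha^kF_k(1)$. Since $2/p_*+1/p=1/2$, H\"older's inequality and
Lemma~\ref{t:sens}(c) give $\|Y_k(t)\|_2\le(d\barV)^{1/p}\rho^k$. Now apply
Lemma~\ref{t:avg} and \eqref{e:geo}.

(iii) The weights have mean one, so A3 with $V\equiv1$ forces
$\|J(x)\|\le\rho$. The lag-$k$ term of the algorithm thus has $L_2$ norm at
most $\rho^k$, and its fluctuations are bounded as in (ii). For the bias,
write $J_t=J(X(t))$. Then
\[
\Sens_1(k)-J_{k-1}\cdots J_0
=\sum_{j=1}^kJ_{k-1}\cdots J_{j-1}\,[\Omega(j)-I]\,\Sens_1(j-1).
\]
Because $\Omega(j)$ is diagonal, Lemma~\ref{t:sens}(b) gives
$\E_x|[\Omega(j)-I]\Sens_1(j-1)v|^2\le\chi^2\rho^{2(j-1)}|v|^2$. Each term of
the sum, applied to $v$, therefore has $L_2$ norm at most $\chi\rho^k|v|$. As
in Prop.~\ref{t:rep}, the bias at lag $k$ is at most $k\chi\rho^k$. Summing
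over $k$ gives at most $\chi/(1-\rho)^2$. \qed

\subsection{Extensions}
\label{s:ext}

\subsubsection*{Networks without contraction}

Call a network \emph{regular} if, for all $x$ and $j$,
\[
\|J(x)\|\le r,\qquad0<\sigma_-\le\sigma_j(x)\le\sigma_+ .
\]
The constant $r$ may be large. Prop.~\ref{t:net} applies with
$\kappa=r^2/\sigma_-^2$ and $\eta=r/\sigma_-^2$. A regular network is
irreducible and uniformly ergodic, since $\inf_xP(x,y)>0$ for each $y$.

\begin{theorem}
\label{t:general}
Consider a regular network satisfying A1, and A4 with $p=4$. Run the
random-phase algorithm with $p=4$ and $\rho=\max(2,\rho(4))$, and with
$\lambda$ uniform on $\{0,\dots,H\}$, where
$H=\lfloor\log T/(8\log\rho)\rfloor$. There are $C,\delta>0$, depending only
on $(r,\sigma_-,\sigma_+,\tau,\phi)$, such that
\[
\E|\theta(T)-\theta^*|^2\le C\,T^{-\delta},\qquad T\ge1,\quad0<\alpha\le1 .
\]
\end{theorem}

The proof compares gradients with variances, in the manner of the semigroup
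method \cite{BGL}. Write $\Gamma f=P(f^2)-(Pf)^2$, so that
\begin{equation}
\pi(\Gamma f)=\Var_\pi(f)-\Var_\pi(Pf).
\label{e:tele}
\end{equation}

\begin{lemma}
\label{t:poinc}
For a regular network and $f\in L_2(\pi)$,
\[
\Gamma f\le\sigma_+^2\,P|\nabla f|^2,\qquad
|\nabla Pf|^2\le e^{r^2/\sigma_-^2}\,\Gamma f .
\]
\end{lemma}

\begin{proof}
A Bernoulli or Poisson law with variance $\sigma^2$ satisfies the Poincar\'e
inequality $\Var(f)\le\sigma^2\E[(\partial f)^2]$. The first bound follows by
the Efron--Stein inequality \cite[Ch.~3]{BLM}.

For the second, fix $x$ and let $L_i=Q_{a(x^{(i)})}/Q_{a(x)}$. Then
$\partial_iPf(x)$ is, up to sign, the covariance of $L_i$ and $f$ under
$Q_{a(x)}$. Hence $|\nabla Pf(x)|^2\le\|\Sigma\|\,\Gamma f(x)$, where $\Sigma$
is the covariance matrix of $(L_i)$.

Put $u_{ji}=[a_j(x^{(i)})-a_j(x)]/\sigma_j(x)$ and $R=u^\T u$, so that
$\|R\|\le r^2/\sigma_-^2$. By independence,
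$1+\Sigma_{ii'}=\prod_jq_j(u_{ji}u_{ji'})$, with $q_j(s)=1+s$ for a Bernoulli
unit and $q_j(s)=e^s$ for a Poisson unit. Expanding the product writes
$\Sigma$ as a sum of positive semidefinite matrices of rank at most one.
Replacing $1+s$ by $e^s$ only adds terms of this kind. So
$0\preceq\Sigma\preceq\sum_{k\ge1}R^{\circ k}/k!$, where $R^{\circ k}$ is the
entrywise power. This is a principal submatrix of $R^{\otimes k}$, and has
norm at most $\|R\|^k$. Thus $\|\Sigma\|\le e^{\|R\|}$.
\end{proof}

\paragraph*{Proof of Theorem~\ref{t:general}}
Let $m=\lceil2\tau\rceil$. The norms $\|P^t\|_0$ are non-increasing, so
$\|P^m\|_0\le1/2$. By \eqref{e:tele}, Lemma~\ref{t:poinc} and \eqref{e:rep},
\[
\tfrac34\Var_\pi(c)\le\sum_{k<m}\pi(\Gamma P^kc)
\le\sigma_+^2\sum_{k<m}\rho^{2k}.
\]
The second bound of the lemma then gives, for $k\ge1$,
\[
|F_k(1)|^2\le\pi(|\nabla P^kc|^2)
\le e^{r^2/\sigma_-^2}\Var_\pi(P^{k-1}c)\le C\,4^{-k/m}.
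\]
Hence $b=\sum_k\alpha^kF_k(1)$ remains valid, $|b|\le C$, and the lags beyond
$H$ contribute at most $C2^{-H/m}$. Since $\rho^H\le T^{1/8}$,
Prop.~\ref{t:core} gives
\[
\|b(T)-b\|_2\le C\,T^{-1/8}\sqrt{H+1}+C\,2^{-H/m}.
\]
Both terms decay as a power of $T$. Lemma~\ref{t:gain} completes the proof.
\qed

\medskip
For a regular network with $\rho=\rho(p)<1$, the relaxation time need not be
checked separately. For bounded $f$ and $t\ge1$, the same three facts give
\[
\Var_\pi(P^tf)\le\sigma_+^2\sum_{k\ge t}\pi(|\nabla P^kf|^2)
\le\sigma_+^2\,e^{r^2/\sigma_-^2}\,\frac{\rho^{2(t-1)}}{1-\rho^2}\Var_\pi(f),
\]
and therefore
\begin{equation}
\tau\le1+\sigma_+\,e^{r^2/(2\sigma_-^2)}(1-\rho)^{-3/2}.
\label{e:tau}
\end{equation}

\subsubsection*{Feed-forward networks}

Consider a regular network with $H$ layers, in which the first layer is
resampled independently and each later layer depends only on the one before.
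Then $P^H(x,\cdot)=\pi$, so $\tau\le H$ and $F_k(1)=0$ for $k\ge H$. Suppose
that A4 holds for $p=4$, and hence for all larger $p$. Prop.~\ref{t:core}
applies for each such $p$, with $\lambda$ uniform on $\{0,\dots,H-1\}$. For
every $\varepsilon>0$ this gives mean-square error $O(T^{-1+\varepsilon})$.
The constant depends on the depth and on $r$, but not on the width.

\section{Lower bounds}
\label{s:lower}

In this section $\alpha=1$. The first bound allows the algorithm to know $P$
and $\psi$ completely and to compute without limit. It learns about the cost
only by evaluating $(c,\nabla c)$ at $T$ states, which it may choose
adaptively and at random. The algorithms of Section~\ref{s:td} are of this
kind.

\begin{theorem}
\label{t:lower}
For each $p>2$ there is $\delta_p>0$ with the following property. For every
large $T$ there are a chain with $d=4T$, a basis, and a finite family of
costs, which satisfy A1--A4 with $\tau\le2$, $\rho=1/2$, $V\equiv1$ and $M=I$,
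and for which every such algorithm has
\[
\max_c\ \E|\hat\theta-\theta^*|^2\ge\delta_p\,T^{-(1-2/p)}.
\]
If the chain is required to be a Bernoulli network, then for each
$\varepsilon>0$ the same holds with $d=O(T)$ and the lower bound
$T^{-(1-2/p)-\varepsilon}$.
\end{theorem}

Thus Theorem~\ref{t:main}(i) is optimal up to a constant. Since $d=4T$, the
power of $d$ in Theorem~\ref{t:main}(ii) cannot be lowered either.

\begin{proof}
\emph{The chain.} Put $n=2T$ and $\gamma=n^{1/p-1}$. The state is $(x,y)$,
with $x\in\{0,1\}^n$ and $y\in\{0,1,2,3\}^n$. In each $y_i$ we use the forward
difference, taken to be zero at $y_i=3$. Define distributions on
$\{0,1,2,3\}$ by
\[
\nu=(1-2\gamma,\gamma,\gamma,0),\qquad
\nu_0=\bigl(1-\tfrac3n,\tfrac1n,\tfrac1n,\tfrac1n\bigr),\qquad
\nu_1=\nu_0+\tfrac18\,(2\gamma-1,\;1-3\gamma,\;0,\;\gamma).
\]
They satisfy $\nu_1(f)-\nu_0(f)=\frac18\nu(\partial f)$. Given $(x,y)$, the
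coordinates of the next state $(x',y')$ are independent, with
$x_i'\sim\text{Bernoulli}(1/n)$ and $y_i'\sim\nu_{x_i}$. The chain is in
equilibrium after two steps, so $\tau\le2$.

Assumption A2 holds with the following choices. The matrix $J$ has the entry
$1/8$ in position $(y_i,x_i)$ for each $i$, and is zero elsewhere. The weight
of $x_i$ is $\omega=\nu(y_i')/\nu_{x_i}(y_i')$, and the other weights are one.
For large $n$ we have $\omega\le2$ when $y_i'=0$. Each of the outcomes
$y_i'=1,2$ contributes at most $\gamma^pn^{p-1}=1$ to $\E\omega^p$. Hence
$(\E\omega^p)^{1/p}\le4$, and A3 holds with $r=1/8$ and $\rho=1/2$.

\emph{The costs.} Take $\psi(x,y)=x$, so that $M=I$. For $s\in\{-1,1\}^n$ let
\[
c_s=\sum_is_i\,\mathbf 1_{E_i},\qquad
E_i=\{y_i=3,\text{ and }y_j\le1\text{ for all }j\ne i\}.
\]
The sets $E_i$ are at mutual $\ell_1$ distance at least $4$. So each
difference of $c_s$ is at most $1$ in magnitude, and one evaluation of
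$(c_s,\nabla c_s)$ involves at most one of the sets. Raising $y_j$ from $0$ to
$1$ never changes $c_s$. Therefore $|\nabla c_s|^2\le\#\{j:y_j\ge1\}$. Under
$\pi$ this count is binomial with mean at most $4$, so each of its moments is
bounded uniformly in $n$. Hence A4 holds after dividing $c_s$ by a constant
that depends only on $p$. This rescaling affects only $\delta_p$, and is
omitted below.

\emph{The error.} The function $c_s$ does not depend on $x$, and $P^2c_s$ is
constant. So $\theta^*=Bs$, where $B_{ij}=\pi(\partial_{x_i}P\mathbf 1_{E_j})$.
The diagonal entries satisfy
\[
B_{ii}=[\nu_1(3)-\nu_0(3)]\prod_{j\ne i}\pi\{y_j\le1\}
\ge\frac\gamma8\Bigl(1-\frac4n\Bigr)^{n-1}.
\]
Draw $s$ uniformly at random. After each evaluation, reveal the sign of the
set involved, if there is one. This information determines all the answers
received. Given it, at least $n/2$ of the signs remain independent and
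uniform. The mean-square error is at least the expected conditional variance
of $Bs$, and so is at least $(n/2)\min_iB_{ii}^2$. This is bounded below by a
constant times $n\gamma^2=n^{-(1-2/p)}$.

\emph{Bernoulli networks.} Fix $k\ge3$, and put $q=n^{-1/(k-2)}$ and
$q'=q^{1-1/p}$. Replace $y_i$ by a block of $k$ Bernoulli units, each with
mean $q$ if $x_i=0$ and mean $q'$ if $x_i=1$. Each factor $L$ of the weight
\eqref{e:weights} has $\E L^p\le1+q(q'/q)^p=2$ if $x_i=0$. If $x_i=1$, then
$L\le2$ for large $n$. So $(\E\omega^p)^{1/p}\le2^k$. Also
$\|J\|\le\sqrt k\,q'\to0$, so A3 holds with $\rho=1/2$ for large $n$.

Let $E_i$ be the event that block $i$ has $k$ ones and every other block has
at most $k-2$. These sets are again at distance at least $4$. Now
$|\nabla c_s|^2$ is at most $k$ times the number of blocks with at least $k-2$
ones. Under $\pi$ this number is binomial with mean at most $k^2$. Finally,
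$B_{ii}\ge(q'^{\,k}-q^k)(1-k^2/n)^{n-1}$. The same argument gives a lower
bound of order
\[
n\,q'^{\,2k}=n^{-(1-2/p)-4(1-1/p)/(k-2)},
\]
and it remains to take $k$ large.
\end{proof}

The second bound shows that some knowledge of the model is essential. Now $c$
and $\psi$ are known. The algorithm learns about $P$ only by choosing $T$
states, adaptively, and observing one transition from each. Standard TD and
LSTD algorithms are of this kind.

\begin{proposition}
\label{t:free}
Fix $p>2$. For every large even $d$ there is a finite family of Bernoulli
networks, with a common cost and basis, which satisfy A1--A4 with $\tau\le2$,
$\rho=1/2$, $V\equiv1$ and $M=I$. All their means lie in $[1/4,3/4]$. If
$T\le d/2$, then every such algorithm has
$\E|\hat\theta-\theta^*|^2\ge1/50$ on one of these networks.
\end{proposition}

\begin{proof}
Let $d=2n$, with state $(x,y)\in\{0,1\}^n\times\{0,1\}^n$. The $x_i$ are
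resampled as fair coins. For $s\in\{-1,1\}^n$, each $y_j$ is given the mean
\[
\frac12+\frac1{4\sqrt n}
\sin\Bigl(\frac1{2\sqrt n}\sum_is_i(2x_i-1)\Bigr).
\]
The $n^2$ entries of $J$ that may be non-zero are at most $1/(4n)$ in
magnitude. So $r\le1/4$, $\kappa\le1/(3n)$ and $\eta\le4/(3n)$. By
\eqref{e:rho}, A3 holds with $\rho=1/2$ for large $n$. Equilibrium is again
reached in two steps.

Take $c=n^{-1/2}\sum_jy_j$ and $\psi(x,y)=x$. Then
\[
\theta_i^*=\pi(\partial_{x_i}Pc)=\beta s_i,\qquad
\beta=\frac12\sin\Bigl(\frac1{2\sqrt n}\Bigr)
\cos^{n-1}\Bigl(\frac1{2\sqrt n}\Bigr)\ge\frac1{5\sqrt n}.
\]
Draw $s$ uniformly, and let $\cal D$ denote the data. Every transition law has
relative entropy at most $1/4$ with respect to the uniform law. By the chain
rule, the mutual information satisfies $I(s;{\cal D})\le T/4\le n/4$.
Pinsker's inequality and independence of the $s_i$ give
\[
\sum_i\E\bigl(\E[s_i\mid{\cal D}]\bigr)^2\le2\sum_iI(s_i;{\cal D})
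\le2I(s;{\cal D})\le n/2 .
\]
The expected conditional variance of $\theta^*$ is therefore at least
$\beta^2n/2\ge1/50$.
\end{proof}

\section{Examples}
\label{s:ex}

\subsection{Dynamic speed scaling}

The lattice queue in \cite{DM} has spacing $\Delta\le1$ and geometric
arrivals. It serves $\min(x,1+\varepsilon\sqrt x)$ at workload $x$, where
$\varepsilon>0$. To keep the chain on the lattice, we round the service down
to a multiple of $\Delta$. In units of $\Delta$, the model is
\[
X(t+1)=a(X(t))+N(t+1),\qquad a(x)=x-\fee(x),\qquad
\Prob\{N(t)=n\}=(1-q)q^n,
\]
with $0<q<1$ and
$\fee(x)=\lfloor\min\{x,(1+\varepsilon\sqrt{\Delta x})/\Delta\}\rfloor$. The
pseudo-gradient algorithm uses $J(x)=1-[\fee(x+1)-\fee(x)]$.

\begin{proposition}
\label{t:speed}
This model satisfies A1--A3 with $\omega\equiv1$, for every $p>2$ and some
$\rho<1$. The pseudo-gradient algorithm therefore coincides with the exact
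algorithm. If $c$ and $\psi$ have polynomial growth and $M$ is non-singular,
its mean-square error is $O(1/T)$, uniformly in $0<\alpha\le1$.
\end{proposition}

\begin{proof}
Before rounding, the service function is non-decreasing with slope at most
one. Hence $J(x)=a(x+1)-a(x)\in\{0,1\}$. In either case,
\[
Pf(x+1)-Pf(x)=J(x)\,\E\bigl[\partial f(a(x)+N(1))\bigr],
\]
which is A2 with $\omega\equiv1$. Also, $J(0)=0$.

The chain is irreducible. For $V_0(x)=q^{-a(x)}$,
\[
\frac{PV_0(x)}{V_0(x)}=(1-q)\sum_{y\ge a(x)}q^{\fee(y)}\longrightarrow0
\qquad(x\to\infty).
\]
So $PV_0-\frac12V_0$ is bounded above, and is negative off a finite set. By
the Foster--Lyapunov criterion \cite{MT}, $\pi$ exists and $\pi(V_0)<\infty$.
Since $P(x,y)\le V_0(x)P(0,y)$, we get $\pi(y)\le\pi(V_0)P(0,y)$.

Thus $\pi$ has geometric tails. Moreover, the time-reversed chain jumps to $0$
from every state with probability at least $\delta=\pi(0)/\pi(V_0)$.
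Interpolating between $L_1$ and $L_\infty$ gives
$\|P^t\|_0\le2(1-\delta)^{t/2}$, which proves A1.

Let $t_0=\min\{t\ge0:X(t)=0\}$. Time reversal also gives
$\Prob_\pi\{t_0>t\}\le(1-\delta)^t$. Choose $\zeta>1$ with
$\zeta^2(1-\delta)<1$, and put $V(x)=\E_x[\zeta^{t_0}]$. Then
$\pi(V^2)<\infty$, and $PV=V/\zeta$ away from $0$. Since $J(0)=0$, A3 holds
with $r=J$ and $\rho=\zeta^{-1/p}$. Assumption A4 holds after rescaling $c$
and $\psi$, and Theorem~\ref{t:main}(ii) applies with $d=1$.
\end{proof}

The reason is that one extra unit of work either remains one extra unit or
disappears. A unit difference is mapped to a unit difference or to zero, so
there is no linearization error. Similar intertwining relations are known for
birth--death processes \cite{CJ}.

\subsection{A dense network}
\label{s:dense}

Let $W$ be a $d\times d$ orthogonal matrix, and consider the Bernoulli network
\[
a_j(x)=\tfrac12+\tfrac14\tanh\bigl(\beta\,[W(2x-\mathbf 1)]_j\bigr),
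\qquad\beta>0 .
\]
By Taylor's theorem, $J(x)=\frac\beta2\Lambda(x)W+R(x)$, where $\Lambda(x)$ is
diagonal with entries in $[0,1]$, and $|R_{ji}(x)|\le\frac12\beta^2W_{ji}^2$.
The matrix $[W_{ji}^2]$ is doubly stochastic, so $\|R(x)\|\le\beta^2/2$. Also
$|J_{ji}|\le\frac\beta2|W_{ji}|$ and $3/16\le\sigma_j^2\le1/4$. Hence
Prop.~\ref{t:net} applies with
\[
r=\tfrac12(\beta+\beta^2),\qquad\kappa=\tfrac43\beta^2,\qquad
\eta=\tfrac83\beta .
\]
For $\beta=1/4$ this gives $\rho(6)<0.8$. By \eqref{e:tau} and
Theorem~\ref{t:main}, the error is $O(T^{-2/3})$, uniformly over all $d$ and
$W$. The exponent tends to one as $\beta\to0$.

Regeneration is impractical here, since the mean return time to any state is
at least $(4/3)^d$. Markovian coupling is no better. A gap of this kind
between coupling and mixing was found by Kumar and Ramesh \cite{KR} for a
different chain.

\begin{proposition}
Fix $\beta>0$, and draw $W$ uniformly from the orthogonal group. There is
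$\varepsilon>0$ such that the following holds with probability tending to one
as $d\to\infty$. Every Markovian coupling, started from two states that differ
in at least $\varepsilon d$ coordinates, has mean meeting time at least
$\frac12e^{2\varepsilon^2d}$.
\end{proposition}

\begin{proof}
For $z\ne0$, the vector $Wz/|z|$ is distributed as $g/|g|$, with $g$ standard
Gaussian. Choose $A$ so that $\Prob\{|g|>A\sqrt d\}\le4^{-d}$, and put
$\delta_0=1/(64A)$. The probability that at least half of the $|g_j|$ are
below $\delta_0A$ is at most $2^d(\delta_0A)^{d/2}=4^{-d}$. Take a union bound
over $z\in\{-1,0,1\}^d$. With probability at least $1-2(3/4)^d$, for every
pair $x,x'$, at least half of the entries of $W(x-x')$ have magnitude at least
$\delta_0|x-x'|/\sqrt d$.

At most $d/9$ entries of $W(2x-\mathbf1)$ exceed $3$ in magnitude, and
likewise for $x'$. On $[-3\beta,3\beta]$ the slope of $\tanh$ is bounded
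below. So for some $\delta_1>0$ depending only on $\beta$,
\[
\sum_j|a_j(x)-a_j(x')|\ge\delta_1\sqrt d\,|x-x'| .
\]
Put $\varepsilon=(\delta_1/3)^2$. If $x$ and $x'$ differ in at least
$\varepsilon d$ coordinates, this sum is at least $3\varepsilon d$.

Let $s_j$ be the sign of $a_j(x)-a_j(x')$, and apply Hoeffding's inequality to
$\sum_js_jX_j(1)$ under each of the two transition laws. Whatever the
coupling, the next two states differ in at least $\varepsilon d$ coordinates,
except with probability at most $2e^{-2\varepsilon^2d}$. Iterating proves the
claim.
\end{proof}

\section{Conclusions}

Differential TD learning needs a chain rule only in the mean, and many
discrete models have one. In the speed-scaling queue the chain rule has no
weights, so the finite-difference algorithm of \cite{DM} is exact. When
weights are present, random phases keep them from bringing the dimension into
the error. The rate then falls from $T^{-1}$ to $T^{-(1-2/p)}$, and under
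A1--A4 this loss cannot be avoided.

Two questions remain. The chains in Theorem~\ref{t:lower} use rare
transitions, so the best dimension-free exponent for regular networks is not
determined here. It is also open how the bounds change when $J$ and $\Omega$
come from an estimated model.

\end{document}
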